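# Tree Search With Distributional Predictions Scored From Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In search on trees, querying a vertex reveals the direction of a hidden target drawn from an unknown distribution $p$. Given a prediction $\widehat p$ on a tree of pathwidth $k$, Dinitz and Dong find the target with $O(H(p)+k\log\eta)$ expected queries, where $\eta$ is the earth mover's distance between $p$ and $\widehat p$. We determine how far this guarantee survives when $\eta$ is replaced by the regret of a proper loss, required never to exceed $\eta$.

If the loss may read the predicted probabilities, a suitable loss preserves the guarantee, with leading constant one. If the loss sees only a fixed number $r$ of samples from the predictor, then pathwidth multiplies entropy. For every such loss, every algorithm needs $(k+1)H(p)-O(k\log(kr))$ expected queries on some instance with regret at most $1$, even though the algorithm knows $\widehat p$ exactly.

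We give algorithms and losses that match this up to lower-order terms for every $r\ge2$. In particular, the standard energy score attains the optimal coefficient $k+1$.

## 1 Introduction

A learning-augmented algorithm comes with a guarantee stated in terms of some measure of prediction error. Such a guarantee is most useful when the error measure is one that a predictor can be trained to minimize.

Consider searching a sorted array for a target drawn from $p$, given a prediction $\widehat p$. Repeatedly querying the weighted median takes at most $H(p)+\mathrm{KL}(p\|\widehat p)+1$ expected queries. The error term is the regret of the log loss, so it can be trained on. However, it can be infinite when the prediction is off by a single position. Dinitz et al. [DIL+24] obtained the bound $O(H(p)+\log\eta)$ instead, where $\eta=\mathrm{EMD}(p,\widehat p)$ is the earth mover's distance. In such bounds we read $\log\eta$ as $\log(2+\eta)$.

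Dinitz and Dong [DD26b] extended this to trees, where a query at $v$ returns the neighbor of $v$ that leads to the target. For pathwidth $k$ they proved a bound of $O(H(p)+k\log\eta)$ and showed that both terms are needed. Notably, $k$ multiplies only the error term.

Earth mover's distance respects the geometry, but it is a poor training objective. The average of $\mathrm{EMD}(\delta_t,\widehat p)$ over observed targets $t$ is linear in $\widehat p$, so it is minimized by a point prediction. The usual remedy is a proper loss that is sensitive to distance. When the predictor is a stochastic system, the loss must also be computable from samples of its output. We ask whether the bound of [DD26b] can be strengthened to use the regret of such a loss.

**Definition 1.1.** A *loss* on a tree assigns a real number $L(q,t)$ to each distribution $q$ and vertex $t$. Write $L(q,p)=\sum_t p_tL(q,t)$. The *regret* is $D(p,q)=L(q,p)-L(p,p)$. The loss is *admissible* if
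$$0\le D(p,q)\le \mathrm{EMD}(p,q)\qquad\text{for all }p,q.$$
It is an *$r$-sample loss* if $L(q,t)=\mathbb E\,\Lambda(y_1,\dots,y_r;t)$ for some function $\Lambda$, where the $y_i$ are independent samples from $q$. It is a *Lipschitz $r$-sample loss* if, in addition, $|\Lambda(y;t)-\Lambda(y;t')|\le\mathrm{dist}(t,t')$ for all $y,t,t'$.

The inequality $D\ge0$ says that the loss is proper. The inequality $D\le\mathrm{EMD}$ fixes its scale, and ensures that a guarantee in terms of $D$ implies the same guarantee in terms of $\eta$.

The standard example is the *energy score* $\Lambda(y_1,y_2;t)=\mathrm{dist}(y_1,t)-\frac12\mathrm{dist}(y_1,y_2)$, which on a path is the continuous ranked probability score (CRPS) [GR07]. Root the tree, and let $T_e$ be the subtree below the edge $e$. Expanding each distance as a sum over edges shows that the regret is
$$\mathcal E(p,q)=\sum_e\big(p(T_e)-q(T_e)\big)^2\le\sum_e\big|p(T_e)-q(T_e)\big|=\mathrm{EMD}(p,q).$$

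## 2 Our Results

We study three classes of losses, always with $r\ge2$. Each class is described by one number $M$, which we call its *resolution*.

| Class of admissible losses | Resolution $M$ |
|---|---|
| all losses | $\infty$ |
| $r$-sample losses | $r^2$ |
| Lipschitz $r$-sample losses | $r$ |

For an error level $\varepsilon\ge0$, define
$$\Phi_M(p,\varepsilon)=H(p)+k\sum_t p_t\log\Big(1+\frac{\kappa_t\,\varepsilon}{k}\Big),\qquad \kappa_t=\max\Big\{1,\frac1{Mp_t}\Big\}.$$
Thus the error is magnified for targets of probability below $1/M$. Our main theorem says that no loss in the class, and no algorithm, avoids this magnification.

**Theorem 2.1.** *Fix one of the three classes, with resolution $M$. For all integers $k,m\ge1$ and every $\varepsilon\ge0$, there are a tree of pathwidth at most $k$ and maximum degree at most $3$, and a prediction $\widehat p$, with the following property. For every admissible loss in the class and every deterministic or zero-error randomized algorithm, there is a distribution $p$, uniform on $m$ vertices, such that $D(p,\widehat p)\le\varepsilon$ and the algorithm makes at least*
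$$\Phi_M(p,\varepsilon)-11k$$
*queries in expectation.*

For $r$-sample losses and $\varepsilon>0$, this bound is at least
$$(k+1)H(p)+k\log\frac{\varepsilon}{k}-2k\log r-11k .$$
So for fixed $r$, no bound $O(H(p)+k\log(2+D))$ holds with an absolute constant. The coefficient of the entropy must be at least $k+1$, and in particular at least $2$ on a sorted array. The algorithm is allowed to know $\widehat p$, $m$, $\varepsilon$ and the loss.

The coefficient $k+1$ persists if the error measure may also use a batch of true targets.

**Theorem 2.2.** *The conclusion of Theorem 2.1 holds with $M=128r^4$ for every function $D$ with $0\le D\le\mathrm{EMD}$ that has an unbiased estimator from $r$ independent samples of each of its two arguments.*

The idea is to split the tree into $m$ blocks of diameter at most $\Delta$. The prediction is spread uniformly, while the true distribution hides one atom in each block. The earth mover's distance registers the full displacement of the atoms. A sampled loss, however, is a low-degree polynomial, and we show that it registers at most $r^2\Delta/m$ on average. The blocks can therefore be made about $m/r^2$ times wider without exceeding the error budget. The search then pays for this width on each of $k$ levels.

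## 3 A Matching Upper Bound

The lower bound is tight for all three classes.

**Theorem 3.1.** *Let $T$ have pathwidth at most $k$. Each of the three classes contains an admissible loss on $T$ such that, for all $p$ and $\widehat p$, a deterministic algorithm finds the target with at most*
$$\Phi+O\big(k\log(2+\Phi/k)\big)$$
*queries in expectation, where $\Phi=\Phi_M(p,D(p,\widehat p))$ and $M$ is the resolution of the class. The algorithm is the same for all classes and uses only $T$, $k$ and $\widehat p$.*

This bound is always $O(\Phi+k)$, and it is $(1+o(1))\Phi$ as $\Phi/k\to\infty$. For $M=\infty$ we have $\Phi=H(p)+k\log(1+D/k)$ with $D\le\eta$. This strengthens the theorem of [DD26b] in both the error measure and the leading constants. It also shows that the factor $k+1$ comes from sampling, since properness alone does not force it.

For a fixed number of samples, the standard loss is already optimal up to lower-order terms.

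**Theorem 3.2.** *On trees of pathwidth at most $k$, there is a deterministic algorithm satisfying the bound of Theorem 3.1 with $\Phi=\Phi_1(p,\mathcal E(p,\widehat p))$.*

When $\mathcal E\ge k$, this value of $\Phi$ is at most $(k+1)H(p)+k\log(\mathcal E/k)+k$.

**Scope.** Our results concern expected loss. We do not bound the amount of training data needed to reach a given regret, nor the variance of the loss with resolution $r^2$. We do not claim that the exponent $4$ in Theorem 2.2 is optimal.

## 4 Related Work

**Search with predictions.** Point predictions on trees were studied in [DD26a]. We use the spine decomposition from that work, which is due to Suderman [Sud04], and our hard trees are modeled on its recursive construction. On paths, Dong [Don26] proved the sharp bound $H(p)+\log\eta+2\log\log\eta+4$ for $\eta\ge4$ by smoothing the prediction with heavy-tailed noise. Our search sub-routine applies that idea one spine at a time. Reducing to two boundary vertices, as in our proof of Theorem 3.2, is a static form of the boundary compression in [DD26b].

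Megow, Stein and Verschae [MSV26] study search on a path when the algorithm knows only moments, sketches or an approximate CDF of $p$. Their moment lower bound also uses polynomial inequalities. They restrict the algorithm's information, whereas we restrict the error measure. Hard distributions with one atom per block appear in both [MSV26] and [Don26].

**Proper losses.** We use Savage's construction of proper losses from convex functions [Sav71]. Sampled proper losses are known as fair scores [Fer14]. Frongillo, Kimpara and Waggoner [FKW22] showed that they are exactly the polynomial ones. Bellemare et al. [BDD+17] proposed the Cramér distance, which is $\mathcal E$ on a path, because sample gradients of the earth mover's distance are biased. Our results give the cost of that substitution for search.

**The polynomial method.** The interpolation in $1/j$ behind Theorem 2.2 follows Aaronson's collision lower bound [Aar02] and Zhandry's analysis of small-range distributions [Zha12].

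## 5 Preliminaries and Notation

The tree $T$ has $n$ vertices and pathwidth at most $k$, where $k\ge1$. A query at $v$ returns $\mathsf{here}$ if $v$ is the target $t$, and otherwise returns the next vertex on the path from $v$ to $t$. A search ends when it queries $t$.

Logarithms are base $2$, and sums weighted by $p_t$ range over the support of $p$. We write $B(t,R)$ for the ball of radius $R$ around $t$, and $\delta_v$ for the point mass at $v$. For a connected subtree $P$, let $\pi_P(v)$ be the vertex of $P$ closest to $v$. The distance $\mathrm{EMD}(p,q)$ is the minimum of $\mathbb E\,\mathrm{dist}(X,Y)$ over couplings of $X\sim p$ and $Y\sim q$. For $i\ge0$ we set $\gamma_i=1/((i+1)(i+2))$, so that $\sum_i\gamma_i=1$.

We use two known facts.

**Fact 5.1** ([Sud04]). *A tree of pathwidth $j\ge1$ contains a path, called a spine, whose removal leaves components of pathwidth at most $j-1$. A tree of pathwidth $0$ is a single vertex.*

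**Fact 5.2** (A. A. Markov's inequality). *If a polynomial $h$ of degree at most $d$ maps an interval of length $a$ into an interval of length $b$, then $|h'|\le d^2b/a$ on the first interval.*

## 6 Main Algorithm and Analysis

We first give a search that is fast whenever a small ball around the target has large weight. We then design losses whose regret is large whenever such balls are missing.

### 6.1 The Search Sub-routine

For a path $P$, a vertex $s\in V(T)$ and an integer $j\ge0$, put $\lambda=2^j$ and
$$f^P_{s,j}(x)=\frac1{3\lambda}\exp\big(-\mathrm{dist}(\pi_P(s),x)/\lambda\big),\qquad x\in P.$$
These values sum to at most $(1+2\lambda)/(3\lambda)\le1$.

**Algorithm 1** (input: a distribution $w$ on $V(T)$).

1. Set $F\leftarrow T$. Set $W(s,j)\leftarrow w_s\gamma_j$ for all $s$ and all $0\le j\le\lceil\log(1+n)\rceil$.
2. If $F$ is a single vertex, query it and stop.
3. Let $P$ be a spine of $F$. Give each $x\in P$ the weight $\sum_{s,j}W(s,j)f^P_{s,j}(x)$.
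4. Run weighted median search on $P$ until $x=\pi_P(t)$ is queried. This is the only vertex of $P$ whose answer does not point along $P$. If the answer is $\mathsf{here}$, stop.
5. Multiply each $W(s,j)$ by $f^P_{s,j}(x)$. Replace $F$ by the component of $F-P$ indicated by the answer, and go to step 2.

**Lemma 6.1** (Ball search). *For every $t$ and $R\ge0$, Algorithm 1 finds $t$ with at most*
$$\log\frac1{w(B(t,R))}+k\log\Big(1+\frac Rk\Big)+2\log\Big(3+\log\Big(1+\frac Rk\Big)\Big)+7k$$
*queries.*

*Proof.* We may assume $R\le n$. Consider one spine, and let $S$ and $S'$ be the totals of $W$ before and after the multiplication in step 5. For the analysis, perform this multiplication even if the search stops in step 4.

The spine has total weight at most $S$, and $\pi_P(t)$ has weight $S'$. Each unsuccessful median query at least halves the remaining weight, so the spine costs at most $1+\log(S/S')$ queries. There are at most $k$ spines, and the initial total is at most $1$. The whole search therefore costs at most $k+1+\log(1/S_{\rm end})$, where $S_{\rm end}$ is the final total.

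Take $j=\lceil\log(1+R/k)\rceil$ and $\lambda=2^j$, and let $s\in B(t,R)$. The visited spines are disjoint. On each of them, the edges between $\pi_P(s)$ and $\pi_P(t)$ belong to the path from $s$ to $t$. Hence
$$\sum_P\mathrm{dist}(\pi_P(s),\pi_P(t))\le R\le k\lambda.$$
It follows that $S_{\rm end}\ge w(B(t,R))\,\gamma_j\,(3e\lambda)^{-k}$. The lemma follows from $\lambda\le2(1+R/k)$, $\gamma_j\ge(j+2)^{-2}$ and $k\log(6e)+k+1\le7k$. ∎

The next lemma converts bounds on the radii into the bound of Theorem 3.1. From now on, write $a_t=4+\frac1k\log(1/p_t)$.

**Lemma 6.2** (Averaging). *Let $d_t\ge0$ and $u_t=\log(1+d_t/k)$. Suppose that, for an absolute constant $C$,*
$$\text{(i)}\quad w\big(B(t,4(k+d_t))\big)\ge\frac{p_t}{16^ka_t^2}\ \text{ for all }t,\qquad\quad \text{(ii)}\quad\sum_t p_t\frac{d_t}{\kappa_ta_t^2(2+u_t)^2}\le C\varepsilon .$$
*Then Algorithm 1 makes at most $\Phi+O(k\log(2+\Phi/k))$ queries in expectation, where $\Phi=\Phi_M(p,\varepsilon)$.*

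*Proof.* Let $\bar u=\sum_tp_tu_t$. Apply Lemma 6.1 with $R=4(k+d_t)$, for which $\log(1+R/k)\le u_t+3$. By (i) and Jensen's inequality, the expected cost is at most
$$H(p)+k\bar u+2\log(4+H(p)/k)+2\log(6+\bar u)+14k.\tag{1}$$
If $\varepsilon=0$, then $\bar u=0$ and we are done.

Otherwise let $Z_t=d_t/(\varepsilon\kappa_ta_t^2(2+u_t)^2)$, which has mean at most $C$ by (ii). We have
$$1+d_t/k\le(1+\kappa_t\varepsilon/k)\,(1+Z_t)\,a_t^2\,(2+u_t)^2 .$$
Taking logarithms, averaging, and using Jensen's inequality gives
$$\bar u\le\frac{\Phi-H(p)}k+\log(1+C)+2\log(4+\Phi/k)+2\log(2+\bar u).$$
Since $2\log(2+\bar u)\le\bar u/2+O(1)$, this implies $\bar u=O(1+\Phi/k)$. Substituting that estimate into the last term yields $k\bar u\le\Phi-H(p)+O(k\log(2+\Phi/k))$. Now apply (1). ∎

### 6.2 The Loss

Fix a class with resolution $M$. The loss will reward the predicted mass near the target through a bounded function $\psi$, which must be able to distinguish small masses from much smaller ones.

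**Lemma 6.3** (Reward function). *There is a continuous nondecreasing $\psi:[0,1]\to[0,1]$ such that, for every $p_t\in(0,1]$,*
$$\omega_t:=\psi(p_t/2)-\psi(p_t/4^{k+1})\ge\frac1{468\,\kappa_ta_t^2}.$$
*For the two sampled classes, $\psi$ is a polynomial of degree at most $r-1$.*

*Proof.* We use polynomials $K_N\ge0$ on $[0,1]$ with $\int_0^1K_N\le1$ and $K_N\ge N/13$ on $[0,1/N]$, for values of $N$ up to a cap $N^*$.

For Lipschitz $r$-sample losses, take $K_N(x)=N(1-x)^{N-1}$ and $N^*=r-1$. This polynomial has integral $1$ and is at least $N/e$ on $[0,1/N]$. For the class of all losses, take the same $K_N$ and $N^*=\infty$.

For general $r$-sample losses, take $N^*=\lfloor r/2\rfloor^2$. For a square $N=s^2$, let $F$ be the polynomial of degree $s-1$ defined by
$$F(\sin^2\theta)=\frac{\sin^2(s\theta)}{s^2\sin^2\theta},$$
and let $K_N=NF^2/2$, a Jackson kernel. Since $0\le F(x)\le\min\{1,1/(Nx)\}$, we have $\int_0^1K_N\le1$. If $\theta\in[0,\pi/2]$ and $\sin^2\theta\le1/N$, then $s\theta\le\pi/2$, so $\sin(s\theta)\ge\frac2\pi s\sin\theta$. Thus $K_N\ge8N/\pi^4\ge N/13$ on $[0,1/N]$.

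In every case $N^*\ge M/9$. In the sampled cases, $K_N$ has degree at most $r-2$ for $N\le N^*$. Define
$$N_i=\min\{4^{ki},N^*\},\qquad \psi(x)=\sum_{i\ge0}\gamma_i\int_0^xK_{N_i}.$$

Let $i$ be least with $4^{ki}\ge1/p_t$. Then $\gamma_i\ge a_t^{-2}$ and $N_i\le4^k/p_t$. So $z=\min\{p_t,1/N_i\}$ lies in $[p_t/4^k,p_t]$, and
$$\omega_t\ge\psi(z/2)-\psi(z/4)\ge\gamma_iN_iz/52 .$$
Finally, $N_iz=\min\{1,N^*p_t\}\ge1/(9\kappa_t)$. ∎

Let $\phi(x)=\int_0^x\psi$. For a partition $\Pi$ of the vertices, let $\Pi(t)$ be the cell containing $t$, and define
$$L_\Pi(q,t)=\phi(1)-\psi\big(q(\Pi(t))\big)+\sum_{C\in\Pi}\Big(q(C)\psi(q(C))-\phi(q(C))\Big).$$
This loss has absolute value at most $2$, and it vanishes if $\Pi$ has only one cell. Direct substitution shows that its regret is
$$D_\Pi(p,q)=\sum_{C\in\Pi}\int_{q(C)}^{p(C)}\big(\psi(x)-\psi(q(C))\big)\,dx.\tag{2}$$
Each summand lies between $0$ and $|p(C)-q(C)|$.

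We apply this to the standard shifted partitions of a rooted tree. For each scale $\rho\ge0$, let $R_\rho=k2^\rho$. For $0\le\sigma<R_\rho$, delete the edges whose lower endpoint has depth congruent to $\sigma$ modulo $R_\rho$, and let $\Pi_{\rho,\sigma}$ be the resulting partition into components. Every cell has diameter less than $2R_\rho$. At each scale, every edge is deleted for exactly one $\sigma$. Our loss is
$$L=\frac12\sum_{\rho\ge0}\gamma_\rho\sum_{\sigma=0}^{R_\rho-1}L_{\Pi_{\rho,\sigma}}.$$
The series converges because each scale has at most $n$ partitions with more than one cell.

**Lemma 6.4.** *The loss $L$ is admissible and belongs to the chosen class.*

*Proof.* By (2), $D\ge0$. Let $(X,Y)$ be an optimal coupling of $p$ and $q$. Then
$$D_\Pi(p,q)\le\sum_{C\in\Pi}|p(C)-q(C)|\le2\Pr[\Pi(X)\ne\Pi(Y)].$$
At each scale, at most $\mathrm{dist}(X,Y)$ shifts separate $X$ from $Y$. Summing gives $D\le\mathrm{EMD}$.

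In the sampled cases, $L(q,t)$ is a polynomial in $q$ of degree at most $r$. The monomial $q_{v_1}\cdots q_{v_d}$ is the expectation of the indicator of $(y_1,\dots,y_d)=(v_1,\dots,v_d)$. Hence $L$ is an $r$-sample loss.

In the Lipschitz case, omit the one-cell partitions. The only term of $L_\Pi$ that depends on $t$ is $\psi(q(\Pi(t)))$. It has the unbiased estimator
$$\sum_i\gamma_i\,\mathbf 1\big[\text{one of }y_1,\dots,y_{N_i}\text{ lies in }\Pi(t)\big]\in[0,1].$$
Moving $t$ across an edge changes its cell in one partition per scale, so it changes $\Lambda$ by at most $1/2$. ∎

### 6.3 Analysis

*Proof of Theorem 3.1.* Run Algorithm 1 with $w=\widehat p$. Call a scale $\rho$ *bad* for $t$ if $\widehat p(B(t,2R_\rho))\le p_t/4^{k+1}$. The bad scales form a finite initial segment. Let $d_t=R_\rho$ for the largest bad scale $\rho$, and let $d_t=0$ if there is none. The first scale that is not bad gives $\widehat p(B(t,4(k+d_t)))>p_t/4^{k+1}$. This proves condition (i) of Lemma 6.2.

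For condition (ii), consider a cell $C$ at scale $\rho$ that contains a vertex $t$ for which $\rho$ is bad. Then $C\subseteq B(t,2R_\rho)$, so $\widehat p(C)\le p_t/4^{k+1}\le p(C)/2$. Integrating only over $[p(C)/2,p(C)]$ shows that the summand of $C$ in (2) is at least $p(C)\omega_t/2$. By choosing such a $t$ with the largest $\omega_t$, we see that the summand is at least
$$\frac12\sum_{t\in C:\ \rho\text{ is bad for }t}p_t\omega_t .$$

Sum over all cells, shifts and scales, and keep only the largest bad scale of each target. That scale has $R_\rho=d_t$ and $\gamma_\rho\ge(2+u_t)^{-2}$. Therefore
$$D(p,\widehat p)\ge\frac14\sum_tp_t\,\omega_t\,\frac{d_t}{(2+u_t)^2}.$$
By Lemma 6.3, condition (ii) holds with $\varepsilon=D(p,\widehat p)$ and $C=1872$. ∎

### 6.4 The Energy Score

The energy regret can be small even when all predicted mass is far from the target, because that mass may be spread over many branches. We therefore move the weight to separators before searching.

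*Proof of Theorem 3.2.* Root $T$. For each $i\ge0$, build a set $A_i$ as follows. While some remaining subtree has predicted mass greater than $2^{-ki}$, add the root of a deepest such subtree to $A_i$ and delete that subtree. Then add the root of $T$, and close $A_i$ under lowest common ancestors, which at most doubles its size.

We obtain $|A_i|\le4\cdot2^{ki}$, and each component of $T-A_i$ has predicted mass at most $2^{-ki}$. Each component also has at most two neighbors in $A_i$: it has one above it, and two below it would have their lowest common ancestor inside it.

Run Algorithm 1 with $w=\sum_i\gamma_i\,\mathrm{Unif}(A_i)$. For a target $t$, let $i$ be least with $2^{-ki}\le p_t/2$, and put $d_t=\mathrm{dist}(t,A_i)$. Every vertex of $A_i$ has weight at least $\gamma_i2^{-ki}/4\ge p_t/(2^{k+3}a_t^2)$. This gives condition (i) of Lemma 6.2. For $M=1$ we have $\kappa_t=1/p_t$, so condition (ii) will follow from
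$$X:=\sum_tp_t^2d_t\le8\,\mathcal E(p,\widehat p).$$

We prove this with a test function. If $d_t=0$, let $g_t=0$. Otherwise let $F_t$ be the component of $T-A_i$ containing $t$, and let $Y_t$ be the union of the paths from $t$ to the at most two neighbors of $F_t$. Define
$$g_t(v)=\max\{0,\ d_t-\mathrm{dist}(t,\pi_{Y_t}(v))\}.$$
This function attains its maximum $d_t$ at $t$ and vanishes outside $F_t$. It changes across at most $2d_t$ edges, and by $1$ across each of them.

Let $g=\max_tp_tg_t$. Then $\mathbb E_p\,g\ge X$. Since $\widehat p(F_t)\le p_t/2$, we also have $\mathbb E_{\widehat p}\,g\le X/2$. Write $\nabla_eg$ for the increase of $g$ going down the edge $e$. Then $(\nabla_eg)^2\le\sum_tp_t^2(\nabla_eg_t)^2$, so $\sum_e(\nabla_eg)^2\le2X$. By the Cauchy–Schwarz inequality,
$$\frac X2\le\mathbb E_p\,g-\mathbb E_{\widehat p}\,g=\sum_e\big(p(T_e)-\widehat p(T_e)\big)\nabla_eg\le\sqrt{2X\,\mathcal E(p,\widehat p)} .$$
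Hence $X\le8\mathcal E(p,\widehat p)$. ∎

## 7 Lower Bound

We first build instances on which almost every target is expensive. We then show that every admissible sampled loss has small regret on them.

### 7.1 The Hard Instances

Fix integers $k,m,\ell\ge1$, and let $\ell_1=m\ell$ and $\ell_2=\dots=\ell_k=\ell$. The vertices are the sequences $(v_1,\dots,v_j)$ with $1\le j\le k$ and $v_i\in[\ell_i]$. We join $(v_1,\dots,v_j)$ to $(v_1,\dots,v_j+1)$ and to $(v_1,\dots,v_j,1)$ whenever these exist.

This is a tree of maximum degree at most $3$. Its pathwidth is at most $k$, because hanging a tree of pathwidth at most $j$ from each vertex of a path gives pathwidth at most $j+1$.

Call the $m\ell^k$ sequences of length $k$ *terminals*. For $b\in[m]$, *block* $b$ consists of the terminals with $(b-1)\ell<v_1\le b\ell$. Any two terminals in a block are at distance at most $\Delta:=2k\ell$. Let $\mu_b$ be uniform on block $b$, draw $X_b\sim\mu_b$ independently, and set
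$$\widehat p=\frac1m\sum_b\mu_b,\qquad p=\frac1m\sum_b\delta_{X_b}.$$
For every outcome, $H(p)=\log m$ and $\mathrm{EMD}(p,\widehat p)\le\Delta$.

**Lemma 7.1** (Search cost). *Let $Q(z)$ be the expected number of queries that a deterministic or zero-error randomized algorithm makes on target $z$. For a uniformly random terminal $z$,*
$$\mathbb E\,\big(\log(m\ell^k)-Q(z)\big)_+\le3k .$$

*Proof.* By convexity, we may assume that the algorithm is deterministic. Let $Q_i(z)$ count the queried sequences whose first disagreement with $z$ is in coordinate $i$. Then $Q\ge\sum_iQ_i$.

Fix $i$ and all coordinates of $z$ other than $z_i$. Call a vertex *relevant* if it has length at least $i$ and begins with $(z_1,\dots,z_{i-1})$. The relevant vertices form a subtree containing all the candidate targets, so answers at other vertices do not depend on $z_i$. At a relevant vertex $v$ with $v_i\ne z_i$, the answer is determined by whether $v_i<z_i$.

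Record these comparison outcomes until the first relevant query with $v_i=z_i$. This gives a binary string of length at most $Q_i(z)$. The string determines the next relevant query, and hence determines $z_i$. So the $j$-th smallest of the $\ell_i$ values of $Q_i$ is at least $\log j-1$, and
$$\mathbb E\,(\log\ell_i-Q_i)_+\le\frac1{\ell_i}\sum_{j=1}^{\ell_i}\Big(1+\log\frac{\ell_i}j\Big)\le1+\log e<3 .$$
Summing over $i$ proves the lemma. ∎

### 7.2 Sampled Losses Have Small Regret

Moving mass $x$ inside a block costs up to $x\Delta$ in earth mover's distance. The key lemma says that, for a sampled loss, the cost is quadratic in $x$.

**Lemma 7.2** (Moving a small mass). *Let $\alpha,\beta$ be distributions on one block, and let $\nu$ be any distribution. For $x\in[0,1]$, put $P_x=(1-x)\nu+x\alpha$ and $P'_x=(1-x)\nu+x\beta$. Every admissible $r$-sample loss satisfies*
$$D(P_x,P'_x)\le r^2\Delta x^2 .$$
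*If the loss is Lipschitz, then $D(P_x,P'_x)\le2r\Delta x^2$.*

*Proof.* Let $g(x)=D(P_x,P'_x)$. This is a polynomial of degree at most $r+1$, and admissibility gives $0\le g(x)\le x\Delta$ on $[0,1]$. Moreover,
$$g(x)\le D(P_x,P'_x)+D(P'_x,P_x)=x\sum_t(\alpha_t-\beta_t)\big(L(P'_x,t)-L(P_x,t)\big).\tag{3}$$
The last sum is a polynomial that vanishes at $x=0$, so $g(x)=O(x^2)$ as $x\to0$.

Thus $h(x)=g(x)/x$ is a polynomial of degree at most $r$ that maps $[0,1]$ into $[0,\Delta]$ and has $h(0)=0$. Fact 5.2 gives $h(x)\le r^2\Delta x$, which is the first bound.

For a Lipschitz loss, the function $A(y)=\sum_t(\alpha_t-\beta_t)\Lambda(y;t)$ satisfies $|A|\le\Delta$. The sum in (3) is the difference between the means of $A$ under $r$ samples from $P'_x$ and under $r$ samples from $P_x$. These two tuples can be coupled to differ with probability at most $rx$. The sum is therefore at most $2\Delta rx$. ∎

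Next we show that these quadratic costs add over the blocks, with no cross terms.

**Lemma 7.3** (Total regret). *Every admissible $r$-sample loss satisfies $\mathbb E\,D(p,\widehat p)\le r^2\Delta/m$. If the loss is Lipschitz, then $\mathbb E\,D(p,\widehat p)\le2r\Delta/m$.*

*Proof.* For $m=1$ this follows from $D\le\Delta$, so assume $m\ge2$. Let $G(q)=L(q,q)$. Since $L$ is linear in its second argument, any random distribution $q'$ with mean $q$ satisfies
$$\mathbb E\,D(q',q)=G(q)-\mathbb E\,G(q').\tag{4}$$

Reveal the atoms one at a time, setting
$$p^{(b)}=\frac1m\Big(\sum_{c\le b}\delta_{X_c}+\sum_{c>b}\mu_c\Big).$$
Then $p^{(0)}=\widehat p$ and $p^{(m)}=p$. Given $X_1,\dots,X_{b-1}$, the mean of $p^{(b)}$ is $p^{(b-1)}$. Applying (4) to the whole sequence and to each step gives
$$\mathbb E\,D(p,\widehat p)=G(\widehat p)-\mathbb E\,G(p)=\sum_{b=1}^m\mathbb E\,D\big(p^{(b)},p^{(b-1)}\big).$$
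Bound each term by Lemma 7.2, with $x=1/m$, $\alpha=\delta_{X_b}$ and $\beta=\mu_b$. ∎

A general error measure need not satisfy (4). For Theorem 2.2 we instead vary the number of blocks.

**Lemma 7.4.** *Suppose that $D(P,P')=\mathbb E\,\Psi(x_1,\dots,x_r,y_1,\dots,y_r)$ for all $P,P'$, where $x_i\sim P$ and $y_i\sim P'$ are independent. If $0\le D\le\mathrm{EMD}$, then $\mathbb E\,D(p,\widehat p)\le128r^4\Delta/m$.*

*Proof.* Let $J=8r^2$. We may assume $m\ge J^2$, since otherwise the claim follows from $D\le\Delta$. For $j\in[m]$, choose a uniformly random set $S$ of $j$ blocks. Let $p_S$ and $\widehat p_S$ be $p$ and $\widehat p$ conditioned on these blocks.

Compare two experiments. The first evaluates $\Psi$ on samples from $(p_S,\widehat p_S)$, and has mean $\mathbb E\,D(p_S,\widehat p_S)\in[0,\Delta]$. The second uses $(\widehat p_S,\widehat p_S)$, and has mean $0$.

In both experiments, first choose the blocks of the $2r$ samples. A given pattern of equalities among these blocks, with $c$ classes, has probability
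$$\frac{j(j-1)\cdots(j-c+1)}{j^{2r}}.$$
Given the pattern, the classes receive uniformly random distinct blocks from $[m]$. So the conditional means of $\Psi$ do not depend on $j$. When $c=2r$, no atom $X_b$ is used twice, and the two experiments have the same conditional law. Subtracting the two means therefore gives
$$\mathbb E\,D(p_S,\widehat p_S)=g(1/j),$$
where $g$ is a polynomial of degree less than $2r$ with $g(0)=0$.

Let $U$ be the maximum of $|g|$ on $[0,1/J]$. By Fact 5.2, $|g'|\le8r^2JU=J^2U$ on this interval. Every point of the interval is within $1/(2J^2)$ of one of the points $0,\frac1m,\frac1{m-1},\dots,\frac1J$, at which $|g|\le\Delta$. Hence $U\le\Delta+U/2$, so $U\le2\Delta$. We conclude that $\mathbb E\,D(p,\widehat p)=g(1/m)\le2J^2\Delta/m$. ∎

### 7.3 Completing the Proof

*Proof of Theorems 2.1 and 2.2.* Let $M'=2r$ for Lipschitz $r$-sample losses, and let $M'=M$ in all other cases. Put $\kappa=\max\{1,m/M'\}$. Lemmas 7.3 and 7.4, together with $D\le\Delta$, give $\mathbb E\,D(p,\widehat p)\le\Delta/\kappa$ in every case. Choose
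$$x=\kappa\varepsilon/k,\qquad \ell=\max\{1,\lfloor x/4\rfloor\}.$$
Checking $x<8$ and $x\ge8$ separately shows that $\ell\ge(1+x)/9$.

Let $\mathcal G$ be the event that $D(p,\widehat p)\le\varepsilon$. If $\ell=1$, then $p=\widehat p$ and $\mathcal G$ always holds. Otherwise $\Delta=2k\ell\le\kappa\varepsilon/2$, so $\mathbb E\,D(p,\widehat p)\le\varepsilon/2$. In both cases $\Pr[\mathcal G]\ge1/2$.

Draw $p$, and then draw $z\sim p$. The terminal $z$ is uniform. The function $Q$ does not depend on $p$, because all instances present the algorithm with the same input. Conditioning on $\mathcal G$ at most doubles the mean of a nonnegative random variable, so Lemma 7.1 gives
$$\mathbb E[Q(z)\mid\mathcal G]\ge\log m+k\log\ell-6k\ge\log m+k\log(1+x)-10k .$$
Hence some $p$ with $D(p,\widehat p)\le\varepsilon$ forces at least $\Phi_{M'}(p,\varepsilon)-10k$ expected queries. Finally, $M'\le2M$ implies $\Phi_{M'}\ge\Phi_M-k$. ∎

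## References

- [Aar02] S. Aaronson. Quantum lower bound for the collision problem. STOC 2002.
- [BDD+17] M. G. Bellemare, I. Danihelka, W. Dabney, S. Mohamed, B. Lakshminarayanan, S. Hoyer and R. Munos. The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
- [DD26a] M. Dinitz and B. Dong. Tree search with predictions. arXiv:2605.27490.
- [DD26b] M. Dinitz and B. Dong. Tree search with distributional predictions. arXiv:2609.32260.
- [DIL+24] M. Dinitz, S. Im, T. Lavastida, B. Moseley, A. Niaparast and S. Vassilvitskii. Binary search with distributional predictions. NeurIPS 2024.
- [Don26] B. Dong. Sharp binary search with distributional predictions. arXiv:2612.49837.
- [Fer14] C. A. T. Ferro. Fair scores for ensemble forecasts. *Quarterly Journal of the Royal Meteorological Society* 140, 2014.
- [FKW22] R. Frongillo, D. Kimpara and B. Waggoner. Proper losses for discrete generative models. arXiv:2211.03761.
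- [GR07] T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* 102, 2007.
- [MSV26] N. Megow, C. Stein and J. Verschae. Distributionally robust search: the power of information and the limits of moments. arXiv:2611.04559.
- [Sav71] L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66, 1971.
- [Sud04] M. Suderman. Pathwidth and layered drawings of trees. *International Journal of Computational Geometry and Applications* 14, 2004.
- [Zha12] M. Zhandry. How to construct quantum random functions. FOCS 2012.
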